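# Uniform central limit theorems for linear spectral statistics of transformed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a function $h$ be applied to every entry of a $p\times n$ array of i.i.d. observations, where $p/n\to c\in(0,\infty)$. We study linear spectral statistics of the resulting sample covariance matrix, for smooth compactly supported test functions, as a process indexed by $h$. We prove that the central limit theorem holds uniformly over every uniformly bounded, pointwise measurable Donsker class. It also holds over pointwise measurable classes of polynomial entropy whose envelope has $4+\delta$ moments. For the transformations $e^{itx}$ we find the exact condition. If the empirical characteristic function obeys the functional central limit theorem, so does the spectral statistic. Otherwise its supremum over $t$ diverges, provided the test function is not affine on the limiting spectral interval. A moment of $\log^{1+\epsilon}(2+|X|)$ is sufficient, and a moment of $\log(2+|X|)$ is not. The main tool is a finite sample inequality which, for bounded classes, controls the spectral process by the Gaussian complexity of the class.

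**Keywords:** Central limit theorem; Donsker class; Empirical characteristic function; Linear spectral statistics; Nonlinear dependence; Random permutations.

**JEL Classifications:** C12, C14.

## 1 Introduction

A covariance matrix records only linear dependence. To detect other kinds of dependence among many variables, Bao, Pan, Yang and Zhou (BPYZ below) replace each observation $X$ by $e^{itX}$ and examine the spectrum of the new sample covariance matrix. Under independence they prove a central limit theorem (CLT) for its linear spectral statistics, with no moment assumption on the data.

Their theorem concerns one frequency $t$, fixed in advance. A characteristic function, however, describes a distribution only when $t$ varies. One would like to scan over $t$, to choose $t$ from the data, or to try other transformations. This calls for a limit theorem that is uniform in the transformation.

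For a single matrix the theory is well developed. The CLT of Bai and Silverstein (2004) was extended to smooth test functions and general fourth cumulants by Lytova and Pastur (2009) and Shcherbina (2011). Najim and Yao (2016) allow arbitrary complex entries with four moments. Recent work treats convergence rates (Cui et al. (2025)), dependent coordinates (Yin and Zhou (2026)) and separable covariances (Ren et al. (2026)).

Joint limits for finitely many dependent matrices appear in Borodin (2014) and Li, Li and Yao (2018). Functional limits are known when the parameter is the fraction of the sample used (Dörnemann and Dette (2024)) or the time of a Gaussian process (Díaz, Jaramillo and Pardo (2022)). We know of no earlier result that is uniform over a class of entrywise transformations.

We show that for bounded transformations the spectral problem needs nothing beyond the classical one. If the empirical process satisfies the uniform CLT on a bounded class, then so do the linear spectral statistics (Theorem 1). For the family $e^{itx}$ we prove a converse, and so obtain a necessary and sufficient condition for the theorem of BPYZ to hold as a process in $t$ (Theorem 2). It is the condition found by Marcus (1981) for the empirical characteristic function.

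The difficulty is that a Donsker class need have no smoothness, and its entropy integral may diverge. Estimates that lose even a logarithm are therefore insufficient. The closest general tool, the nonlinear symmetrization inequality of Maurer and Pontil (2019), involves worst-case partial differences, which here are too large by a power of $n$. We instead permute a double sample, as in Vapnik and Chervonenkis (1971). The new step, Proposition 2, shows that under this permutation the spectral statistic has sub-Gaussian increments in the empirical $L^2$ metric, with no loss. Talagrand's comparison theorem then applies.

Section 2 fixes notation, and Section 3 states the limit theorems. Section 4 gives the finite sample inequality, Section 5 derives tests, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminary

Throughout, the null hypothesis holds: $X_{jk}$, $j\le p$, $k\le n$, are i.i.d. with law $P$ on a measurable space. We assume $c_n=p/n\to c\in(0,\infty)$. Write $N=pn$, $Ph=\int h\,dP$, and $P_N$ for the empirical law of the array. For a complex function $h$ put

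$$
\mathbf Y_h=(h(X_{jk}))_{p\times n},\qquad \mathbf S_h=\frac1n\mathbf Y_h\mathbf Y_h^*,\qquad L_n(h,f)=\operatorname{tr}f(\mathbf S_h)-E\operatorname{tr}f(\mathbf S_h).
$$

The test function $f$ is real and belongs to a bounded subset $\mathcal F$ of $C_c^\infty(\mathbb R)$. This means that the members of $\mathcal F$ have a common compact support and that their derivatives of each order are uniformly bounded.

Let $v(h)=P|h-Ph|^2$. When $v(h)>0$, set

$$
\tilde h=\frac{h-Ph}{\sqrt{v(h)}},\qquad \Phi(h)=|P\tilde h^2|,\qquad \Psi(h)=P|\tilde h|^4,
$$

$$
a_l(h,f)=\frac1\pi\int_0^\pi f\big(v(h)(1+c+2\sqrt c\cos\vartheta)\big)\cos(l\vartheta)\,d\vartheta,\qquad l\ge0,
$$

$$
m(h,f)=(\Psi(h)-2)\,a_2(h,f)+\sum_{l\ge2}\Phi(h)^{2l}a_{2l}(h,f).
$$

Let $F_c$ be the Marčenko–Pastur law and $s(z)$ its Stieltjes transform. We use the following known result.

**Proposition 1** (Najim and Yao (2016); Theorem 1 of BPYZ for analytic $f$). *Fix $h$ with $Ph=0$, $v(h)=1$ and $\Psi(h)<\infty$, and fix $f\in C_c^\infty$. Then $L_n(h,f)$ is asymptotically centered normal with variance*

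$$
(\Psi-1)a_1^2+\sum_{l\ge2}l(1+\Phi^{2l})a_l^2,
$$

*and $E\operatorname{tr}f(\mathbf S_h)-p\int f\,dF_{c_n}\to m(h,f)$.*

These series come from the contour integrals in those papers by the substitution $\beta=1+zs(z)$, for which

$$
z=1+c-c\beta-1/\beta. \tag{2.1}
$$

Every class $\mathcal H$ below is assumed *pointwise measurable*: each member is a pointwise limit of a sequence from one countable subclass. We call $\mathcal H$ *$P$-Donsker* if $\sqrt N(P_N-P)$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight Gaussian process. Covering numbers are denoted by $\mathcal N$. We abbreviate van der Vaart and Wellner (1996) to VW and Ledoit and Talagrand (1991) to LT.

## 3 Main Results

We consider two alternative assumptions.

(**a**) $\mathcal H$ is uniformly bounded and $P$-Donsker.

(**b**) $\mathcal H$ has an envelope $H$ with $PH^{4+\delta}<\infty$ for some $\delta>0$. Moreover, there are $A,\nu$ such that $\mathcal N(r\|H\|_{L^2(Q)},\mathcal H,L^2(Q))\le(A/r)^\nu$ for all $0<r\le1$ and all finitely supported probability measures $Q$.

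**Theorem 1.** *Under (**a**) or (**b**), $L_n$ converges weakly in $\ell^\infty(\mathcal H\times\mathcal F)$ to a tight centered Gaussian process $L$. We have $L(h,f)=0$ if $v(h)=0$. Otherwise, with $a_l=a_l(h,f)$ and $a_l'=a_l(h',f')$,*

$$
EL(h,f)L(h',f')=a_1a_1'\operatorname{Cov}_P(|\tilde h|^2,|\tilde h'|^2)+\sum_{l\ge2}l\,a_la_l'\Big(\big|P\tilde h\overline{\tilde h'}\big|^{2l}+\big|P\tilde h\tilde h'\big|^{2l}\Big). \tag{3.1}
$$

*Moreover, for any $K,\epsilon>0$,*

$$
E\operatorname{tr}f(\mathbf S_h)=p\int f(v(h)x)\,dF_{c_n}(x)+m(h,f)-a_0(h,f)\mathbf 1_{\{Ph\ne0\}}+o(1), \tag{3.2}
$$

*uniformly in $f\in\mathcal F$ and in all $h$ with $|h|\le K$, $v(h)\ge\epsilon$ and $|Ph|\notin(0,\epsilon)$.*

**Remark 1.** The single function $h(x)=e^{itx}$ gives the setting of Theorem 2 of BPYZ. A test function analytic near the limiting spectrum is covered by a smooth cutoff, which omits the diverging eigenvalue caused by $Ph\neq0$. Formula (3.2) is derived independently of their expression for the mean. The single function $h(x)=x$ gives the setting of their Theorem 1. For one unbounded function, (**b**) asks for slightly more than their four moments.

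**Remark 2.** For $f(x)=x$, $L_n$ is a multiple of the empirical process indexed by $|h|^2$. For classes of indicator functions, the Donsker property is thus already needed for the trace.

This remark says nothing about $h_t(x)=e^{itx}$, since $|h_t|=1$. That family needs a separate converse. Let the data be real, with characteristic function $\varphi$, and put

$$
d(t,t')=\big(2-2\Re\varphi(t-t')\big)^{1/2},\qquad \mathcal J(P)=\int_0^1\sqrt{\log\mathcal N(r,[0,1],d)}\,dr.
$$

Marcus (1981) proved that the empirical characteristic function satisfies the functional CLT on compact intervals if and only if $\mathcal J(P)<\infty$. See also Csörgő (1981).

**Theorem 2.** *Let $I$ be a nondegenerate compact interval and $f\in C_c^\infty$.*

*(i) If $\mathcal J(P)<\infty$, then $t\mapsto L_n(h_t,f)$ converges weakly in $C(I)$ to $t\mapsto L(h_t,f)$.*

*(ii) Suppose that $\mathcal J(P)=\infty$ and that, for some $t_*\in I$, $f$ is not affine on the interval $v(h_{t_*})\cdot[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Then $\sup_{t\in I}|L_n(h_t,f)|\to\infty$ in probability.*

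**Remark 3.** We have $d(0,u)^2\le u+4P(|X|>u^{-1/2})$ for $u>0$. Hence $E\log^{1+\epsilon}(2+|X|)<\infty$ gives $\log\mathcal N(r)\le Cr^{-2/(1+\epsilon)}$, and (i) applies.

One cannot take $\epsilon=0$. Let $X$ have density proportional to $1/(x\log^2x\,(\log\log x)^2)$ on $[e^e,\infty)$, so that $E\log X<\infty$. The density is decreasing, and therefore $1-\Re\varphi(u)\ge P(X>4\pi/u)$ for small $u$. This yields $\log\mathcal N(r)\ge\kappa r^{-2}\log^{-2}(1/r)$ for small $r$ and some $\kappa>0$, so $\mathcal J(P)=\infty$. Thus the CLT needs no tail assumption at a fixed frequency, but it does need one on an interval.

## 4 Finite Sample Bounds

Let $\xi_{jk}$ be independent of the data, with i.i.d. standard normal real and imaginary parts. The Gaussian complexity of $\mathcal H$ is

$$
\mathfrak g_N(\mathcal H)=E\sup_{h\in\mathcal H}\Big|\frac1{\sqrt N}\sum_{j,k}\Re\big(\bar\xi_{jk}h(X_{jk})\big)\Big|.
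$$

**Theorem 3.** *Suppose $|h|\le K$ for all $h\in\mathcal H$, and $c_0\le p/n\le1/c_0$. Then*

$$
E\sup_{h\in\mathcal H,\,f\in\mathcal F}|L_n(h,f)|\le C\,\mathfrak g_N(\mathcal H),
$$

*where $C$ depends only on $K$, $c_0$ and $\mathcal F$. For a single $f$ one may take $C=C'\|f\|_{C^5}$, with $C'$ depending only on $K$, $c_0$ and the support of $f$.*

The class may depend on $n$. For example, if $E|X|^\gamma<\infty$ for some $\gamma>0$, Dudley's entropy bound gives

$$
E\sup_{|t|\le T}|L_n(h_t,f)|\le C\sqrt{\log T}\qquad\text{for all }T\ge2,
$$

with $C$ independent of $n$ and $T$.

## 5 Applications

In practice $Ph$ and $v(h)$ are unknown. Let $\widehat{\mathbf S}_h$ be the sample covariance matrix of the standardized entries

$$
\frac{h(X_{jk})-P_Nh}{(P_N|h-P_Nh|^2)^{1/2}},
$$

and put $\widehat L_n(h,f)=\operatorname{tr}f(\widehat{\mathbf S}_h)-p\int f\,dF_{c_n}$.

**Corollary 1.** *Assume (**a**) and $\inf_{\mathcal H}v(h)>0$. Let $f$ be smooth on a neighborhood of $[\mathbf 1_{\{c<1\}}(1-\sqrt c)^2,(1+\sqrt c)^2]$. Then*

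$$
\widehat L_n(h,f)\Rightarrow m(\tilde h,f)+L^\circ(h,f)\qquad\text{in }\ell^\infty(\mathcal H).
$$

*Here $L^\circ$ is centered Gaussian, and its covariance is the sum over $l\ge2$ in (3.1), evaluated at $\tilde h,\tilde h'$.*

Suppose $\mathcal J(P)<\infty$ and $|\varphi|<1$ on $I$. The corollary gives the null limit of a supremum or an integral over $t\in I$. It also shows that a data-driven frequency $\hat t\in I$ which converges in probability to a constant $t_0$ gives the same limit as $t_0$.

As a second example, let the data have a continuous distribution function $F$. Take $h=\mathbf 1_{\{F(x)\le u\}}$ for $u\in[\epsilon,1-\epsilon]$, and $f(x)=x^2$. Then

$$
\frac1{2c_n}\Big[\operatorname{tr}\widehat{\mathbf S}_h^2-p(1+c_n)-c_n\Big(\frac1{u(1-u)}-5\Big)\Big]
$$

converges to the Ornstein–Uhlenbeck process with covariance $e^{-2|\theta-\theta'|}$, where $\theta=\log(u/(1-u))$. The limit has continuous paths, so the thresholds may be replaced by the pooled sample quantiles. This gives a distribution-free scan over all thresholds in the range.

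## 6 Conclusion

The CLT for linear spectral statistics holds simultaneously over any bounded Donsker class of transformations. For the characteristic function transformation, the condition is necessary as well as sufficient when the test function is not affine on the limiting spectral interval. We have not shown that the Donsker property is necessary for every class, nor that $\delta$ can be removed from (**b**). All results concern the null hypothesis.

## References

Anderson, G. W. and Zeitouni, O. (2006). A CLT for a band matrix model. *Probab. Theory Related Fields* **134**, 283–338.

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

Bao, Z. G., Pan, G. M., Yang, Y. R. and Zhou, W. Detecting linear and nonlinear dependence for a large number of random variables. Preprint.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163**, 1–28.

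Bobkov, S. G. and Tetali, P. (2006). Modified logarithmic Sobolev inequalities in discrete settings. *J. Theoret. Probab.* **19**, 289–336.

Borodin, A. (2014). CLT for spectra of submatrices of Wigner random matrices, II: Stochastic evolution. *MSRI Publ.* **65**, 57–69.

Csörgő, S. (1981). Limit behaviour of the empirical characteristic function. *Ann. Probab.* **9**, 130–144.

Cui, J., Hu, J., Bai, Z. D. and Hu, G. (2025). On the rate of convergence in the CLT for LSS of large-dimensional sample covariance matrices. arXiv:2506.02880.

Díaz, M., Jaramillo, A. and Pardo, J. C. (2022). Fluctuations for matrix-valued Gaussian processes. *Ann. Inst. H. Poincaré Probab. Statist.* **58**.

Dörnemann, N. and Dette, H. (2024). Linear spectral statistics of sequential sample covariance matrices. *Ann. Inst. H. Poincaré Probab. Statist.* **60**.

Gao, F. and Quastel, J. (2003). Exponential decay of entropy in the random transposition and Bernoulli–Laplace models. *Ann. Appl. Probab.* **13**, 1591–1600.

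Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Li, W., Li, Z. and Yao, J. (2018). Joint central limit theorem for eigenvalue statistics from several dependent large dimensional sample covariance matrices with application. *Scand. J. Statist.* **45**, 699–728.

Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* **37**, 1778–1840.

Marcus, M. B. (1981). Weak convergence of the empirical characteristic function. *Ann. Probab.* **9**, 194–201.

Maurer, A. and Pontil, M. (2019). Uniform concentration and symmetrization for weak interactions. *Proc. Conference on Learning Theory.*

Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* **26**, 1837–1887.

Ren, J., Han, X., Yang, Q. and Chen, Y. (2026). Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.

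Shcherbina, M. (2011). Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. arXiv:1101.3249.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Yin, Y. and Zhou, W. (2026). The geometry of spectral fluctuations: On near-optimal conditions for universal Gaussian CLTs, with statistical applications. arXiv:2605.11372.

## 7 Appendix

The letters $C,\kappa$ denote positive constants that do not depend on $n$. We write $\|f\|=\|f\|_{C^5}$.

### 7.1 A permutation inequality

By homogeneity we assume $\|f\|\le1$ in this subsection. Let $M=2N$, and regard $\mathbb C^M$ as a real Euclidean space. We call its coordinates *positions*. The first $N$ positions are identified with the pairs $e=(i,\alpha)$, $1\le i\le p<\alpha\le p+n$. Thus the first $N$ coordinates of $x\in\mathbb C^M$ form a $p\times n$ matrix $\mathbf Z$. Put

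$$
W(x)=\frac1{\sqrt n}\begin{pmatrix}0&\mathbf Z\\ \mathbf Z^*&0\end{pmatrix},\qquad G=(W-z)^{-1},\qquad \eta=|\Im z|\le1.
$$

With $g(\lambda)=f(\lambda^2)/2$, define

$$
T(x)=\operatorname{tr}f(\mathbf Z\mathbf Z^*/n)=\operatorname{tr}g(W)+(p-n)f(0)/2,\qquad w(x)=n\nabla T(x).
$$

Then $w_{(i,\alpha)}=2\sqrt n\,g'(W)_{i\alpha}$, and $w$ vanishes at the last $N$ positions. Lipschitz functions act on Hermitian matrices with the same Lipschitz constant in the Hilbert–Schmidt norm. Hence

$$
|w(x)|^2\le CM,\qquad |w(x)-w(x')|\le C|x-x'|. \tag{7.1}
$$

For $u\in C_c^{k+1}$, the Helffer–Sjöstrand formula reads $u(W)=\int G(z)\,\omega_u(dz)$. The complex measure $\omega_u$ has compact support and a density bounded by $C\|u\|_{C^{k+1}}\eta^k$.

**Lemma 1.** *For each pair of positions $(e,e')$, let $x^{ee'}$ differ from $x$ only at $e$ and $e'$, and there by at most $2K$. Then, for every matrix $B$ and every $D\in\mathbb C^M$,*

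$$
\frac1M\sum_{e,e'}\big|\operatorname{tr}B\big(G(x^{ee'})-G(x)\big)\big|^2\le\frac{C\|B\|_{HS}^2}{n\eta^6}, \tag{7.2}
$$

$$
\frac1M\sum_{e,e'}\big\langle D,w(x^{ee'})-w(x)\big\rangle^2\le C|D|^2. \tag{7.3}
$$

*Proof.* Put $\Delta=W(x^{ee'})-W(x)$, $G'=G(x^{ee'})$ and $A=GBG$. The trace in (7.2) equals

$$
-\operatorname{tr}A\Delta+\operatorname{tr}A\Delta G'\Delta .
$$

The first term involves only $A_{i\alpha}$ and $A_{\alpha i}$ for $(i,\alpha)\in\{e,e'\}$. It contributes at most $CK^2\|A\|_{HS}^2/n$.

Let $J$ be the set of at most four row and column indices of $e$ and $e'$. The second term is bounded by

$$
C\eta^{-1}\|\Delta\|^2\sum_{r,r'\in J}|A_{rr'}|. \tag{7.4}
$$

Here $\|\Delta\|^2\le CK^2/n$, and a given index lies in $J$ for at most $Cn^3$ pairs $(e,e')$. So this term contributes at most $CK^4\eta^{-2}\|A\|_{HS}^2/n$. Since $\|A\|_{HS}\le\eta^{-2}\|B\|_{HS}$, (7.2) follows.

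Finally, $\langle D,w\rangle=\int\operatorname{tr}(BG)\,d\omega_{g'}$ with $B=nW(D)$, and $\|B\|_{HS}^2\le2n|D|^2$. Minkowski's inequality, with $k=3$, gives (7.3). ∎

Let $\pi$ be a uniformly random bijection from the positions to the *labels* $1,\dots,M$. For a function $U$ of $\pi$, put

$$
\Gamma(U)=\frac1M\sum_{e,e'}\big(U(\pi\circ(e\,e'))-U(\pi)\big)^2 .
$$

The modified logarithmic Sobolev inequality for random transpositions (Gao and Quastel (2003); Bobkov and Tetali (2006)) gives

$$
\operatorname{Ent}(e^U)\le C_0E[e^U\Gamma(U)] \tag{7.5}
$$

with an absolute constant $C_0$. It implies

$$
Ee^{U-EU}\le Ee^{2C_0\Gamma(U)}. \tag{7.6}
$$

We recall the argument of Bobkov and Götze (1999). Let $\Lambda(t)=\log Ee^{t(U-EU)}$. Then $\mathcal E=t\Lambda'-\Lambda$ is the relative entropy of the law tilted by $e^{tU}$. By (7.5) and the variational formula for entropy,

$$
\mathcal E\le\tfrac12t^2\big(\mathcal E+\log Ee^{2C_0\Gamma(U)}\big).
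$$

Hence $(\Lambda/t)'=\mathcal E/t^2\le\log Ee^{2C_0\Gamma(U)}$ for $0<t\le1$, and integration gives (7.6).

**Proposition 2.** *Let $y,y'\in\mathbb C^M$ have coordinates bounded by $K$, and put $\mathcal D=T(y'\circ\pi)-T(y\circ\pi)$. Then, for all real $\lambda$,*

$$
Ee^{\lambda(\mathcal D-E\mathcal D)}\le\exp\big(C\lambda^2|y-y'|^2/M\big).
$$

*Proof.* Let $V_j=w_{\pi^{-1}(j)}(y\circ\pi)$. This is the gradient read at the position occupied by label $j$. We shall prove that

$$
Ee^{\langle b,V-EV\rangle}\le e^{C|b|^2}\qquad\text{for all }b\in\mathbb C^M. \tag{7.7}
$$

This suffices. Indeed, $\mathcal D=n^{-1}\int_0^1\langle y'-y,V^{(t)}\rangle\,dt$, where $V^{(t)}$ is built from $y+t(y'-y)$, and Jensen's inequality applies.

*Step 1: fixed positions.* Write $w=w(y\circ\pi)$. For deterministic $D$, (7.3) and (7.6) give

$$
Ee^{\langle D,w-Ew\rangle}\le e^{C|D|^2}.
$$

The first $N$ coordinates of $w$ are identically distributed, by invariance under row and column permutations. So (7.1) gives $|Ew_e|\le C$. Now integrate $D$ against a centered Gaussian law of small variance supported on a set $S$ of positions. We obtain

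$$
E\exp\Big(2\kappa\sum_{e\in S}|w_e|^2\Big)\le e^{C|S|}. \tag{7.8}
$$

*Step 2: fixed labels.* Let $A$ be a set of labels, and condition on their positions $\sigma(j)$, $j\in A$. This conditional law can be generated as follows. Start from a uniform $\pi'$ and, for each $j\in A$ in turn, move label $j$ to position $\sigma(j)$ by a transposition. The resulting $\pi$ is conditionally uniform, because the construction commutes with permutations of the other labels.

The two bijections differ in at most $2|A|$ positions. By (7.1),

$$
\sum_{j\in A}|V_j|^2\le2\sum_{e\in\sigma(A)}|w_e(y\circ\pi')|^2+C|A|.
$$

Thus (7.8) gives $E\exp(\kappa\sum_{j\in A}|V_j|^2)\le e^{C|A|}$. For $\theta_j\in[0,1]$, write $\theta_j=\int_0^1\mathbf 1_{\{\theta_j>r\}}dr$. Convexity of the logarithmic Laplace transform then gives

$$
E\exp\Big(\kappa\sum_j\theta_j|V_j|^2\Big)\le\exp\Big(C\sum_j\theta_j\Big). \tag{7.9}
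$$

*Step 3: the effect of a transposition.* Put $x=y\circ\pi$ and $D=b\circ\pi$, so that $\langle b,V\rangle=\langle D,w(x)\rangle$. Transposing $e$ and $e'$ changes this quantity by

$$
\langle D^{ee'}-D,w(x)\rangle+\langle D,w(x^{ee'})-w(x)\rangle+\langle D^{ee'}-D,w(x^{ee'})-w(x)\rangle .
$$

The first term is at most $|D_e-D_{e'}||w_e-w_{e'}|$ in absolute value. The second is controlled by (7.3), which holds for every $x$ and $D$. The third is at most $CK|D_e-D_{e'}|$, by (7.1). Using $|w|^2\le CM$, we get

$$
\Gamma(\langle b,V\rangle)\le C|b|^2+C\sum_j|b_j|^2|V_j|^2. \tag{7.10}
$$

*Step 4: small and large coefficients.* Split $b=b'+b''$, where $b'$ keeps the coordinates with $|b_j|\le\epsilon$. If $\epsilon$ is a sufficiently small constant, (7.6), (7.10) and (7.9) give

$$
Ee^{2\langle b',V-EV\rangle}\le e^{C|b|^2}.
$$

The support $A$ of $b''$ has at most $|b|^2/\epsilon^2$ elements, and

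$$
2\langle b'',V-EV\rangle\le C|b|^2+\kappa\sum_{j\in A}\big(|V_j|^2+E|V_j|^2\big).
$$

So (7.9) gives the same bound for $b''$. The Cauchy–Schwarz inequality yields (7.7). ∎

### 7.2 Proof of Theorem 3

List the array as $X_1,\dots,X_N$, and append an independent copy $X_{N+1},\dots,X_M$. Let $P_M$ be the empirical law of the double sample. Put $y_h=(h(X_j))_{j\le M}$ and

$$
L_n^\pi(h,f)=T(y_h\circ\pi)-E_\pi T(y_h\circ\pi).
$$

The subtracted term is symmetric in the $M$ observations. It therefore cancels in the difference of the statistics computed from the two halves. By Jensen's inequality and exchangeability,

$$
E[L_n]_*\le2E[L_n^\pi]_* \tag{7.11}
$$

for every seminorm $[\cdot]_*$ that is a supremum of absolute values or of absolute increments.

By Proposition 2, given the sample, $h\mapsto L_n^\pi(h,f)$ has sub-Gaussian increments with respect to $C\|f\|\,\|h-h'\|_{L^2(P_M)}$. We now use Talagrand's comparison theorem (Vershynin (2018), Theorems 8.5.5 and 8.6.1). For a subclass $\mathcal A$ containing $h_0$, and $u\ge0$, it states that with $\pi$-probability at least $1-2e^{-u^2}$,

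$$
\sup_{h\in\mathcal A}|L_n^\pi(h,f)-L_n^\pi(h_0,f)|\le C\|f\|\Big(\hat{\mathfrak g}(\mathcal A-h_0)+u\sup_{h\in\mathcal A}\|h-h_0\|_{L^2(P_M)}\Big). \tag{7.12}
$$

Here $\hat{\mathfrak g}$ is the Gaussian complexity conditional on the double sample.

Take $\mathcal A=\mathcal H\cup\{0\}$ and $h_0=0$. The radius in (7.12) is at most $C\hat{\mathfrak g}(\mathcal H)$, and $E\hat{\mathfrak g}(\mathcal H)\le\sqrt2\,\mathfrak g_N(\mathcal H)$. With (7.11), this proves the theorem for one $f$.

For the family $\mathcal F$, choose a smooth cutoff $\chi$ equal to one on the common support. A Fourier series on a larger interval gives

$$
f=\sum_{j\ge1}c_j(f)\phi_j,\qquad \|\phi_j\|\le Cj^5,\qquad \sup_{f\in\mathcal F}|c_j(f)|\le Cj^{-7}, \tag{7.13}
$$

where each $\phi_j$ is $\chi$ times a sine or cosine. Summing the bounds for the $\phi_j$ completes the proof. ∎

### 7.3 Proof of Theorem 1

We first remove the mean of the entries.

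**Lemma 2.** *If $|h_n|\le K$, $v(h_n)\ge\epsilon$ and $|Ph_n|\ge\epsilon$, then*

$$
E\sup_{f\in\mathcal F}\big|\operatorname{tr}f(\mathbf S_{h_n})-\operatorname{tr}f(\mathbf S_{h_n-Ph_n})+a_0(h_n,f)\big|\to0.
$$

*Proof.* After rescaling, $v(h_n)=1$. Fix $z$. Let $W$ and $G$ correspond to the centered entries, and let $G^\sharp$ be the resolvent for the uncentered ones. Let $U=(u_1,u_2)$, where $u_1$ and $u_2$ are the normalized indicator vectors of the row and column indices.

The mean adds $\ell U\Theta U^*$ to $W$. Here $\ell=\sqrt p\,|Ph_n|\to\infty$, and $\Theta$ is a Hermitian unitary $2\times2$ matrix. With $Q(z)=U^*GU$, the Woodbury identity gives

$$
\operatorname{tr}G^\sharp-\operatorname{tr}G=-\operatorname{tr}\big[(\Theta/\ell+Q)^{-1}Q'\big]. \tag{7.14}
$$

By (7.2), changing one position at a time, and the Efron–Stein inequality, the entries of $Q$ have variance $O(1/n)$.

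By the Marčenko–Pastur theorem, $p^{-1}\sum_iG_{ii}\to m_1=zs(z^2)$ and $n^{-1}\sum_\alpha G_{\alpha\alpha}\to m_2$ in probability, where

$$
m_1=-\frac1{z+m_2},\qquad m_2=-\frac1{z+cm_1}.
$$

Let $u\in\{u_1,u_2\}$. Expanding the resolvent in the entry $(i,\alpha)$ gives

$$
EW_{i\alpha}(Gu)_\alpha=-\frac1nEG_{\alpha\alpha}(Gu)_i-\frac{P\tilde h_n^2}{n}EG_{\alpha i}(Gu)_\alpha+O\Big(n^{-3/2}E\big(|(Gu)_i|+|(Gu)_\alpha|\big)\Big).
$$

Multiply by $p^{-1/2}$ and sum over $i,\alpha$. The last two terms contribute $O(n^{-1/2})$. Since $WG=1+zG$, we find

$$
(z+m_2)\,Eu_1^*Gu=-u_1^*u+o(1).
$$

The same argument applies to $u_2^*Gu$. Hence $Q\to\operatorname{diag}(m_1,m_2)$ in $L^2$, and $Q'$ converges as well, by Cauchy's formula.

It follows that (7.14) converges in probability to $-\partial_z\log(m_1m_2)$. Now $m_1m_2=-\beta$, where $\beta=1+z^2s(z^2)$. By (2.1) and the Poisson integral, the limit is

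$$
-\frac{2z\beta}{1-c\beta^2}=-\frac1\pi\int_0^\pi\frac{2z\,d\vartheta}{1+c+2\sqrt c\cos\vartheta-z^2}.
$$

The left side of (7.14) is at most $C/\eta$ in absolute value, because the perturbation has rank two. Integrating against $\omega_g$, we get the limit $-a_0$ by dominated convergence, uniformly in $f\in\mathcal F$. ∎

**The mean.** By Lemma 2 and rescaling, it suffices to prove (3.2) for uniformly bounded entries of mean zero and variance one. Let $\mu,\mu'$ be two such laws. Give the entries the law $(1-t)\mu+t\mu'$. Then

$$
\frac d{dt}E\operatorname{tr}G=N\int E[\operatorname{tr}G\mid \mathbf Z_{i\alpha}=\zeta]\,d(\mu'-\mu)(\zeta).
$$

Expand to fourth order in $\zeta,\bar\zeta$ around the resolvent $G_0$ with this entry set to zero. All bounds below hold up to a fixed power of $\eta^{-1}$. The remainder is $O(n^{-5/2})$. The terms $1,\zeta,\bar\zeta,|\zeta|^2$ integrate to zero.

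By exchangeability, the $(i,\alpha)$ and $(\alpha,i)$ entries of $G$ and $G^2$ have second moment $O(1/n)$. The same is true for $G_0$, since $\|G_0-G\|=O(n^{-1/2})$. Consider the remaining coefficients:

- Those of $\zeta^2$ and $\bar\zeta^2$ are $n^{-1}$ times a product of two such entries.
- Each cubic term is $n^{-3/2}$ times a product containing at least one such entry.
- The quartic coefficients are $O(n^{-2})$.

All of them therefore have expectation $O(n^{-2})$. Integrating against $\omega_g$ gives, uniformly on $\mathcal F$,

$$
|E_\mu T-E_{\mu'}T|\le C\sum_{j+k\le4}\Big|\int\zeta^j\bar\zeta^k\,d(\mu-\mu')\Big|+Cn^{-1/2}.
$$

Any sequence of such laws has a weakly convergent subsequence. The last bound lets us replace the laws in the subsequence by their limit, to which Proposition 1 applies. The convergence of the mean in Proposition 1 is uniform on bounded subsets of $C_c^\infty$, by the Banach–Steinhaus theorem. This proves (3.2).

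**Finite-dimensional distributions for bounded functions.** If $v(h)=0$ then $L_n(h,f)=0$. Otherwise, Lemma 2 and rescaling reduce us to $Ph=0$ and $v(h)=1$.

In this case $\|\mathbf S_h\|\le C$ outside an event of probability $e^{-\kappa n}$ (Vershynin (2018), Theorem 4.4.5). Also $\|\mathbf S_h\|\le Cn$ always. So a polynomial may be multiplied by a fixed large cutoff at negligible cost. Such products approximate $f$ in $C^5$, and $E|L_n(h,f)|\le C\|f\|$ by Theorem 3. As (3.1) is continuous in $f$ and $f'$, it is enough to treat monomials. We use the moment method, as in Anderson and Zeitouni (2006) and Borodin (2014).

Consider the joint cumulant of $\operatorname{tr}\mathbf S_{h_j}^{k_j}$, $j=1,\dots,r$, where $r\ge2$. Put $k=\sum k_j$. The cumulant is $n^{-k}$ times a sum over $r$-tuples of closed bipartite walks of lengths $2k_j$. A term vanishes unless every edge is traversed at least twice in total and the walks are connected through shared edges. Suppose the union of the walks has $\mathsf v$ vertices and $\mathsf e$ edges. Only terms with $\mathsf v\ge k$ can contribute in the limit.

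*If the union is a tree*, each walk uses each of its edges at least twice. Connecting the $r$ walks forces $k\ge\mathsf e+r-1$, so $\mathsf v\le k-r+2$. Thus $r=2$, and the walks share exactly one edge, which each traverses twice. The weight of the term is $\operatorname{Cov}_P(|h_1|^2,|h_2|^2)$.

*Otherwise* $\mathsf v\le\mathsf e\le k$. Equality requires a single cycle, of length $2l\ge4$, with every edge traversed exactly twice. A shared edge is then traversed once by each of two walks. The edges that a closed walk uses an odd number of times form either the empty set or the whole cycle. So exactly two walks share edges, $r=2$, and each goes once around the cycle. The weight is $|Ph_1\bar h_2|^{2l}$ or $|Ph_1h_2|^{2l}$, according to their relative orientation. Reversing one walk is a bijection between the two cases.

The limit is therefore Gaussian, with covariance

$$
A_1\operatorname{Cov}_P(|h_1|^2,|h_2|^2)+\sum_{l\ge2}A_l\big(|Ph_1\bar h_2|^{2l}+|Ph_1h_2|^{2l}\big).
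$$

The sum is finite, and $A_l$ depends only on $k_1,k_2,c$. Now take $h_1=h_2$ and compare with the polarized form of Proposition 1. Bounded laws attain an open set of values of $(\Phi,\Psi)$. Hence $A_l=l\,a_l(x^{k_1})a_l(x^{k_2})$ for all $l\ge1$, which gives (3.1).

**Tightness under (a).** Let $\mathcal H_r$ be the set of differences $h-h'$ of members of $\mathcal H$ with $\|h-h'\|_{L^2(P)}<r$. We use three standard properties of a bounded Donsker class:

- $\lim_{r\to0}\limsup_M\mathfrak g_M(\mathcal H_r)=0$ (LT, Theorem 14.6).
- $J(r)=\mathcal N(r,\mathcal H,L^2(P))$ is finite, and $r^2\log J(r)\to0$ as $r\to0$ (LT, Corollary 3.19).
- $\limsup_ME\sup_{u\in\mathcal H_r}\|u\|_{L^2(P_M)}\le r$ (VW, Lemma 2.10.14).

Cover $\mathcal H$ by open balls $\mathcal A_j$ of radius $r$ with centers $h_j$, $j\le J(r)$. Apply (7.12) to each ball, take a union bound, and use (7.11). This gives

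$$
\limsup_nE\max_j\sup_{h\in\mathcal A_j}|L_n(h,f)-L_n(h_j,f)|\le C\|f\|\Big(\limsup_M\mathfrak g_M(\mathcal H_r)+r\sqrt{\log(2J(r))}\Big).
$$

The right side tends to zero with $r$. So $L_n(\cdot,f)$ is asymptotically tight (VW, Theorem 1.5.6).

The sequence $\mathfrak g_N(\mathcal H)$ is bounded. By Theorem 3, truncating the series (7.13) therefore causes an error that is small in mean, uniformly in $h$, $f$ and $n$. Tightness on $\mathcal H\times\mathcal F$ follows. Together with the finite-dimensional limits, this proves the theorem under (**a**).

**Extension to (b).** We may assume $H\ge1$. Put $h^K=h\mathbf 1_{\{H\le K\}}$. For fixed $K$ these functions form a bounded Donsker class (VW, Theorem 2.5.2). We shall show that, for $K$ a power of two,

$$
E\sup_h|L_n(h,f)-L_n(h^K,f)|\le C\|f\|\big(K^{-\delta/4}+o(1)\big), \tag{7.15}
$$

with $C$ independent of $K$, and $o(1)$ independent of $f$. By (7.13), the same bound then holds with a supremum over $\mathcal F$. The covariances (3.1) for $h^K$ converge to those for $h$ as $K\to\infty$, so (7.15) finishes the proof.

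Assume $\|f\|\le1$. Choose $\gamma>0$ with $(1/2-\gamma)(4+\delta)>2$, and a power of two $K_n\asymp n^{1/2-\gamma}$. By the rank inequality, replacing $h$ by $h^{K_n}$ changes $T$ by at most $C\#\{(j,k):H(X_{jk})>K_n\}$. The mean of this bound tends to zero.

We need a version of Proposition 2 with explicit dependence on $K$. Suppose $1\le K\le K_n$, the coordinates of $y$ and $y'$ are bounded by $K$, and $|y|^2,|y'|^2\le C_1M$. We claim that for $q$ a power of two,

$$
\|\mathcal D-E\mathcal D\|_{L^q}\le C_qK|y-y'|/\sqrt M. \tag{7.16}
$$

Linearizing (7.5) gives the Poincaré inequality $\operatorname{Var}U\le CE\Gamma(U)$. Applied to $|U|^{q/2}$, it yields

$$
\|U\|_q^q\le\|U\|_{q/2}^q+Cq^2\|U\|_q^{q-2}\|\Gamma(U)\|_{q/2}.
$$

By induction on $q=2,4,8,\dots$,

$$
\|U-EU\|_q\le C_q\|\Gamma(U)^{1/2}\|_q. \tag{7.17}
$$

Let $x=y\circ\pi$. Let $R-1$ be the largest squared norm of a row or column of its matrix, divided by $n$. Bernstein's inequality, which is valid for sampling without replacement, shows that all moments of $R$ are bounded. Here we use $K^2\le Cn^{1-2\gamma}$.

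For a transposition, the factor $\|\Delta\|$ in (7.4) satisfies

$$
\|\Delta\|^4\le CK^2n^{-2}(|x_e|^2+|x_{e'}|^2).
$$

The sum of $|x_e|^2+|x_{e'}|^2$ over the pairs involving a given index is at most $Cn^3R$. So (7.3) holds for transpositions with right side $CK^2R|D|^2$, where $C$ no longer depends on $K$.

By (7.17), $\|w_e\|_q\le C_qK$. The coupling of Step 2, with one label, then gives $\|V_j\|_q\le C_qK$. Step 3 now reads

$$
\Gamma(\langle b,V\rangle)\le CK^2R|b|^2+C\sum_j|b_j|^2|V_j|^2.
$$

Applying (7.17) again gives $\|\langle b,V-EV\rangle\|_q\le C_qK|b|$. Integration along the segment from $y$ to $y'$ proves (7.16).

To prove (7.15), apply (7.11) to $L_n(h^{K_n},f)-L_n(h^K,f)$. The event $P_MH^2>2PH^2$ has probability $O(n^{-2})$. Since $|T|\le Cn$, it contributes $O(1/n)$. On its complement, consider for dyadic $K'$ with $K\le K'<K_n$

$$
Y(h)=L_n^\pi(h^{2K'},f)-L_n^\pi(h^{K'},f),\qquad \hat\epsilon=K'\,\|H\mathbf 1_{\{H>K'\}}\|_{L^2(P_M)}.
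$$

Conditionally on the sample, (7.16) gives

$$
\|Y(h)\|_q\le C\hat\epsilon,\qquad \|Y(h)-Y(h')\|_q\le CK'\|h-h'\|_{L^2(P_M)}.
$$

For $q>\nu$, the $L^q$ entropy bound (LT, Theorem 11.1) and (**b**) give

$$
E_\pi\sup_h|Y(h)|\le C\hat\epsilon+C\int_0^{C\hat\epsilon}(K'/r)^{\nu/q}\,dr\le C\hat\epsilon^{\,1-\nu/q}K'^{\,\nu/q}.
$$

Since $E\hat\epsilon\le CK'^{-\delta/2}$, the expectation of the right side is at most $CK'^{-\delta/4}$ when $q$ is large. Summing over dyadic $K'$ proves (7.15). ∎

### 7.4 Proof of Theorem 2

If $\mathcal J(P)<\infty$, then $\{h_t:t\in I\}$ is Donsker by Marcus's theorem. The paths of $L_n$ are continuous in $t$, so (i) follows from Theorem 1.

For (ii), call a subset of a real Hilbert space *GB* if the expected maximum of the absolute value of the isonormal process over its finite subsets is bounded. This property is preserved by sums, by multiplication by bounded scalars, and by bounded real-linear maps. The last assertion follows from the Sudakov–Fernique inequality. We regard complex Hilbert spaces as real ones.

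Suppose first that $E\max_{t\in I_0}|L(h_t,f)|$ is bounded over finite $I_0\subset I$. We show that this contradicts $\mathcal J(P)=\infty$.

Since $f$ is not affine on the stated interval, $v(h_{t_*})>0$ and $a_l(h_{t_*},f)\ne0$ for some $l\ge2$. Both conditions persist near $t_*$. Because $\mathcal J(P)=\infty$, the support of $P$ contains three points. For all but countably many $t$, their images under $h_t$ are distinct points of a circle, and so are not collinear. Moving $t_*$ slightly, we may therefore assume that $\psi_t=\tilde h_t$ and $\bar\psi_t$ are linearly independent at $t=t_*$.

In the $2l$-fold tensor power of $L^2(P)$, put

$$
\Xi_t=\psi_t^{\otimes l}\otimes\bar\psi_t^{\otimes l}+\bar\psi_t^{\otimes l}\otimes\psi_t^{\otimes l}.
$$

Then

$$
\langle\Xi_t,\Xi_{t'}\rangle=2\big(|P\psi_t\bar\psi_{t'}|^{2l}+|P\psi_t\psi_{t'}|^{2l}\big).
$$

The same representation shows that every summand of (3.1) is a covariance kernel. So $L$ is a sum of independent Gaussian processes. By Jensen's inequality, $\{\Xi_t:t\in I'\}$ is GB for a small nondegenerate interval $I'\subset I$ containing $t_*$.

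Choose a bounded complex-linear functional $\lambda$ with $\lambda(\psi_{t_*})=1$ and $\lambda(\bar\psi_{t_*})=0$. Apply $\lambda$ to tensor factors $2,\dots,l$, and apply $\phi\mapsto\overline{\lambda(\bar\phi)}$ to the last $l$ factors. This bounded linear map sends $\Xi_t$ to

$$
u_t=\alpha_t\psi_t+\beta_t\bar\psi_t,\qquad\text{where }\alpha_t\to1\text{ and }\beta_t\to0\text{ as }t\to t_*.
$$

After shrinking $I'$, we may solve for

$$
\psi_t=\frac{\bar\alpha_tu_t-\beta_t\bar u_t}{|\alpha_t|^2-|\beta_t|^2},
$$

with bounded coefficients. Hence $\{\psi_t:t\in I'\}$ is GB, and so is $\{h_t:t\in I'\}$.

The isonormal process on $\{h_t\}$ is stationary in $t$, with intrinsic metric $d$. Fernique's theorem states that a stationary Gaussian process which is bounded on an interval has a finite entropy integral (LT, Section 13.1). Thus $\mathcal J(P)<\infty$, a contradiction.

Consequently there are finite sets $I_k\subset I$ with $E\max_{I_k}|L(h_t,f)|\to\infty$. The variances are bounded, so Gaussian concentration gives $\max_{I_k}|L(h_t,f)|\to\infty$ in probability. The finite-dimensional convergence in Section 7.3 holds for all bounded functions, without the Donsker property. Applying it on each $I_k$ proves (ii). ∎

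### 7.5 Proof of Corollary 1

The classes $\{\tilde h\}$ and $\{|\tilde h|^2\}$ are bounded and Donsker (VW, Section 2.10). Hence $P_N\tilde h$ and $P_N|\tilde h|^2-1$ are $O_P(1/n)$. This estimate and those below are uniform in $h$.

First let $f\in C_c^\infty$. Centering at $Ph$ in place of $P_Nh$ changes $W$ by $O_P(n^{-1/2})$ in trace norm. Therefore

$$
\operatorname{tr}f(\widehat{\mathbf S}_h)=\operatorname{tr}f(r\mathbf S_{\tilde h})+o_P(1),
$$

where $r=(P_N|\tilde h|^2-|P_N\tilde h|^2)^{-1}$ satisfies

$$
p(r-1)=-(\operatorname{tr}\mathbf S_{\tilde h}-p)+o_P(1).
$$

For $r\in[1/2,2]$, the functions $f(r\,\cdot)$ and their $r$-derivatives form a bounded subset of $C_c^\infty$. So Theorem 3 gives $L_n(\tilde h,f(r\,\cdot))=L_n(\tilde h,f)+o_P(1)$.

Integration by parts gives $\int xf'(x)\,dF_c=a_1/\sqrt c$. Using (3.2) and Taylor's formula in $r$, we obtain

$$
\widehat L_n(h,f)=m(\tilde h,f)+L_n(\tilde h,f)-\frac{a_1}{\sqrt c}\big(\operatorname{tr}\mathbf S_{\tilde h}-p\big)+o_P(1).
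$$

Both random terms are asymptotically tight. Their difference is the centered statistic of $f(x)-a_1x/\sqrt c$. This function has first coefficient zero and the same coefficients as $f$ for $l\ge2$. The finite-dimensional argument of Section 7.3, which allows polynomials, identifies the limit as $L^\circ$.

Finally, take a cutoff $0\le\chi\le1$ that equals one near the interval in the statement and is supported where $f$ is smooth. All its coefficients $a_l$ with $l\ge1$ vanish. The result just proved gives

$$
\sup_h\big(p-\operatorname{tr}\chi(\widehat{\mathbf S}_h)\big)\to0\quad\text{in probability}.
$$

So with probability tending to one, no $\widehat{\mathbf S}_h$ has an eigenvalue outside the support of $\chi$. We may therefore replace $f$ by a function in $C_c^\infty$ that agrees with it on that support. ∎
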